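# A sharp Markov inequality for totally positive covariances, with application to sparse functional linear regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62J07; secondary 60G15, 15B48.

*Keywords:* Functional data analysis; Total positivity; Screening effect; B-splines; Sparsity; Penalized least squares; Oracle properties.

## Abstract

The scores of a smooth random curve on a fine spline basis are nearly collinear, and in general they satisfy no conditional independence relation. We prove a substitute for the Markov property that holds whenever their covariance matrix is nonsingular and totally positive. Take combinations of $p$ and $q$ scores that are separated by at least $p+q-1$ other scores. Their covariance is then bounded by the product of the standard deviations of their best linear predictors from the separating scores. The number $p+q-1$ is exact, and no eigenvalue, spacing or smoothness enters. We apply this to Gaussian functional linear regression with $s$ active basis functions out of $k$ and an unknown totally positive covariance. A scan test of polynomial size detects squared signal-to-noise ratios of order $s\log k/n$ once $n\gtrsim s\log k$. For responses of bounded variance, one convex program predicts consistently when $k\to\infty$ and $s\log k/n\to0$. For $s\le k^{1/3}$ and $k\ge n$, both conditions are optimal over this class, with no logarithmic loss. An iterated version has the oracle property under a signal condition that involves only neighboring scores.

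## 1. Introduction

Suppose that a scalar response depends on a random curve through $E(Y|X)=\int\beta X$, and that $\beta$ is a combination of $s$ unknown members of a basis $\phi_1,\dots,\phi_k$. Lee and Park [10] fitted this model by penalized regression on the scores $\xi_j=\int X\phi_j$ and proved oracle properties. For a known basis, their conditions involve the smallest eigenvalue of the $k\times k$ sample Gram matrix. This forces $k<n$, and for smooth curves it forces $k$ to be much smaller. Exhaustive search needs only about $s\log k$ observations to predict well, whatever the eigenvalues are. We look for a property of functional data that lets a tractable method do the same.

For a Markov process, conditional independence is such a property, since one score separates those on its left from those on its right. A process with squared exponential covariance has no finite separator. Its covariance is, however, totally positive, and so is that of its B-spline scores.

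Our main result is that total positivity provides separators for sparse combinations. If $u$ and $v$ involve $p$ and $q$ scores on opposite sides of a set $W$, then

$$|\operatorname{cov}(u,v)|\le \operatorname{sd}(P_Wu)\,\operatorname{sd}(P_Wv)\qquad\text{whenever } |W|\ge p+q-1,$$

where $P_W$ denotes best linear prediction from $W$. The size of the separator depends on the two combinations and not on the process. The case $p=q=1$ is the nonnegativity of a $2\times2$ minor. The difficulty in general is that the coefficients may have any signs, so that $u$ and $v$ can be arbitrarily small compared with their terms. From the inequality we construct a weighted penalty. For Gaussian data it needs no knowledge of the covariance, and it gives detection and consistent prediction at the sample size of exhaustive search.

The inequality is related to the screening effect in kriging. Stein [18] established that effect asymptotically for spectral densities of at most algebraic decay. Schäfer et al. [16] obtained quantitative versions for Green's functions of elliptic operators. Neither result covers the squared exponential kernel. Our inequality measures screening differently, and it is uniform over all totally positive kernels and all locations. To our knowledge it is new.

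The closest work on regression is that of Kelner et al. [7]. They showed that the lasso can need of order $k^{1/2}$ observations for a random walk. They also gave an efficient method for Gaussian graphical models with a known graph of treewidth $t$, using of order $st\log^3k$ observations, and obtained the optimal prediction rate for bounded $t$. We borrow their idea of nested separators, but our designs can have treewidth $k-1$. Other results on ill-conditioned designs use a few outlying eigenvalues [8], separated supports [9], random supports [1] or nonnegative coefficients [3,17]. For arbitrary designs even approximate subset selection is hard [4].

Section 2 states the inequality and a quantitative form of it. Section 3 develops the methodology and theory for regression, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. A Markov inequality for the scores

### 2.1. Sparse model with totally positive covariance

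Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $EX=0$ and

$$Y=\int_0^1\beta X+\varepsilon=\sum_{j\in J}\beta_j\xi_j+\varepsilon,\qquad J\subset\{1,\dots,k\}.\tag{2.1}$$

A matrix is *totally positive* (TP) if all its minors are nonnegative, and *strictly totally positive* (STP) if they are all positive. Let $\Sigma$ be the covariance matrix of $(\xi_1,\dots,\xi_k)$. Our assumption is

(C1) $\Sigma$ is positive definite and TP.

By the composition formula [6], $\Sigma$ is TP if the covariance kernel of $X$ and the kernel $(t,j)\mapsto\phi_j(t)$ are TP. The first requirement holds for Brownian motion and its iterated integrals, for Matérn processes of half-integer order and for the squared exponential kernel. The second holds for B-splines of any degree with any knots. Point evaluations $\xi_j=X(t_j)$ are also allowed.

We identify a vector $b\in\mathbb R^k$ with the function $\sum b_j\phi_j$ and with the random variable $\sum b_j\xi_j$. Put $\langle b,b'\rangle=b^\top\Sigma b'$, so that $\|b-\beta\|^2$ is the excess prediction error of $b$. Let $P_S$ be the orthogonal projection onto the span of $\{\xi_j:j\in S\}$, and let $Q_S=I-P_S$.

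Condition (C1) is inherited by the residuals $Q_S\xi_j$, $j\notin S$, after the signs of some of them are changed; see (F3) in the Appendix. Statements that count only nonzero coefficients therefore remain true after any set of scores is partialled out.

### 2.2. The inequality and its exact threshold

Sign changes of a vector are counted after its zero entries are deleted. A vector with $p$ nonzero entries has at most $p-1$ of them.

**Theorem 1.** *Assume* (C1). *Let $u$ be supported to the left of an index set $W$, and $v$ to its right. Suppose that they have at most $p-1$ and $q-1$ sign changes, respectively.*

(i) *If $|W|\ge p+q-1$, then*

$$\Big|\langle u,v\rangle-\tfrac12\langle P_Wu,P_Wv\rangle\Big|\le\tfrac12\|P_Wu\|\,\|P_Wv\|.\tag{2.2}$$

*Consequently,*

$$|\langle u,v\rangle|\le\|P_Wu\|\,\|P_Wv\|,\tag{2.3}$$

$$\tfrac12\|P_W(u+v)\|^2+\|Q_Wu\|^2+\|Q_Wv\|^2\le\|u+v\|^2.\tag{2.4}$$

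(ii) *For all $p,q\ge1$, each of these inequalities can fail when $|W|=p+q-2$. In that case $\|Q_Wu\|/\|u+v\|$ is unbounded, even when $u$ and $v$ are combinations of $p$ and $q$ values of a process with squared exponential covariance.*

Inequality (2.4) is the form needed for regression. The two parts may be huge and cancel almost exactly. Once $W$ is partialled out, neither is larger than their sum.

The theorem also compares sets of predictors. Let $W$ lie between $S_1$ and $S_2$, with $|W|\ge|S_1|+|S_2|-1$. Taking $v=P_{S_2}u$ in (2.3) gives

$$\|Q_Wu\|\le\|Q_{S_2}u\|\qquad\text{for every $u$ supported on }S_1.\tag{2.5}$$

Thus, for predicting $p$ scores jointly, any $q$ distant scores on one side are dominated in the Loewner order by any $q+p-1$ nearer ones.

### 2.3. When the separating set grows

For a Markov process the partial covariance $\langle Q_Wu,Q_Wv\rangle$ is zero. Under (C1), these partial covariances are summable along a growing separator, with a universal bound.

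**Theorem 2.** *In the setting of Theorem 1, put $r=p+q-1$ and let $W_j$ consist of the $j$ smallest elements of $W$. Then*

$$\sum_{j=2r}^{|W|}\big|\langle Q_{W_j}u,Q_{W_j}v\rangle\big|\le\frac r2\,\|u+v\|^2.$$

Hence all but $2r+r/(2\epsilon)$ of the sets $W_j$ leave a partial covariance of at most $\epsilon\|u+v\|^2$ in absolute value.

The exceptional sizes cannot be specified in advance. Let $\xi_i=\eta_{i-1}+\eta_i$, $0\le i\le m+1$, with independent $\eta_i$; this covariance satisfies (C1). Give $\eta_{-1},\eta_0,\eta_m,\eta_{m+1}$ variance one and let the other variances tend to infinity. The partial covariance of $\xi_0$ and $\xi_{m+1}$ given $\xi_1,\dots,\xi_m$ then tends to $\pm1/2$, however large $m$ is.

## 3. Methodology and theory

### 3.1. A penalty built from windows

Let $s\le k$ be a given upper bound on $|J|$, and put $L=\lceil\log_2k\rceil+5$. Bisect $\{1,\dots,k\}$ repeatedly into nearly equal halves until singletons remain. A *chain* is a sequence

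$$\nu=((I_1,w_1),\dots,(I_l,w_l)),\qquad l\le s,$$

where $I_1\supsetneq\cdots\supsetneq I_l$ are intervals of the bisection and $w_1\ge\dots\ge w_l\ge1$ are powers of two with $w_1<2s$.

Each term of a chain has a *window*. Let $A$ be the union of the windows of the preceding terms. The window of $(I,w)$ consists of the first $w$ indices in the right half of $I$ that are not in $A$, or of all such indices if there are fewer. If $I$ is a singleton, the window is $I\setminus A$.

Let $W_\nu$ be the last window of $\nu$ and $A_\nu$ the union of the earlier ones. Define

$$P_\nu=P_{A_\nu\cup W_\nu}-P_{A_\nu},\qquad \omega_\nu=(|W_\nu|+L)^{1/2}.$$

A chain is determined by its last interval, the set of levels that it uses and a monotone sequence of exponents. There are therefore at most $2^L\cdot2^L\cdot4^L=O(k^4)$ chains. Each satisfies $|A_\nu\cup W_\nu|\le2s\min(s,L)$.

**Theorem 3.** *Assume* (C1). *Every $b$ with at most $s$ nonzero entries can be written as $b=\sum_\nu h_\nu$, with $h_\nu$ in the range of $P_\nu$ and*

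$$\sum_\nu\omega_\nu\|h_\nu\|\le(8sL)^{1/2}\|b\|.$$

*Hence every random variable $y$ with mean zero and finite variance satisfies*

$$\max_{|S|\le s}\|P_Sy\|^2\le8sL\,\max_\nu\frac{\|P_\nu y\|^2}{\omega_\nu^2}.\tag{3.1}$$

Thus a maximum over $\binom ks$ models is controlled by a list of polynomial length that does not depend on $\Sigma$.

### 3.2. Detection and penalized least squares

We now add

(C2) $X$ is Gaussian, $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, $\sigma>0$ and $|J|\le s$.

Neither $\Sigma$ nor $\sigma$ is known. The sample Gram matrix is in general not TP, and it is singular when $k>n$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $\hat P_\nu$ for the sample version of $P_\nu$. Below, $C_1,C_2,C_3$ are suitable universal constants, and $C$ and $c$ denote positive universal constants that may change.

We reject the hypothesis $\beta=0$ if

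$$\max_\nu\ \omega_\nu^{-1}\|\hat P_\nu Y\|_n>C_1n^{-1/2}\|Y\|_n.\tag{3.2}$$

For estimation, split the sample into halves with empirical norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$. Let $F_\nu$ be the space of vectors supported on $A_\nu\cup W_\nu$ that are orthogonal, in the first half, to every $\xi_j$ with $j\in A_\nu$. Define

$$\Omega(b)=\min\Big\{\sum_\nu\omega_\nu\|b_\nu\|_{(1)}:\ b=\sum_\nu b_\nu,\ b_\nu\in F_\nu\Big\},$$

$$\hat\beta\in\operatorname*{argmin}_b\ \|Y-b\|_{(2)}^2+\lambda\,\Omega(b),\qquad\lambda=C_2n^{-1/2}\|Y\|_{(2)}.\tag{3.3}$$

This is a latent group lasso in the sense of Jacob et al. [5]. It is a second-order cone program of polynomial size.

**Theorem 4.** *Assume* (C1), (C2) *and $n\ge CsL$. Each of the following holds with probability at least $1-2^{-L}$.*

(i) *The test* (3.2) *accepts if $\beta=0$, and rejects if $\|\beta\|^2\ge C\sigma^2sL/n$.*

(ii) $\|\hat\beta-\beta\|^2\le C\|\beta\|(\sigma+\|\beta\|)(sL/n)^{1/2}$.

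The matrix $\Sigma=I$ satisfies (C1), so lower bounds for independent predictors apply to our class. Let $s\le k^{1/3}$. For $k\ge n$ and unknown $\sigma$, the smallest uniformly detectable value of $\|\beta\|^2/\sigma^2$ is at least of order $s\log k/n$ [19, Theorem 4.3]. Part (i) is therefore optimal. For $\sigma=1$ and $\|\beta\|\le1$, Fano's inequality with the usual packing of sparse vectors [15] bounds the minimax risk below by $c\min(1,s\log k/n)$. Thus, as $k\to\infty$, the estimator (3.3) is uniformly consistent over this class whenever any estimator is.

### 3.3. Faster rates and oracle properties

Since (C1) survives partialling out, the procedure can be iterated. Fix a number of rounds $T$ and take disjoint batches of sizes

$$n_t=\Big\lfloor\frac n{4T}+\frac n{8(T-t+1)^2}\Big\rfloor,\qquad1\le t\le T.$$

At least half of the sample is left over. Starting from $S=\emptyset$, round $t$ has three steps.

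1. In batch $t$, partial out the scores in $S$. Express the residuals in an orthonormal basis of the orthogonal complement of those columns, which gives $n_t-|S|$ observations.
2. Apply (3.3) to these observations and the remaining indices, with the same $L$. Let $\hat\beta=\sum\hat b_\nu$ be a decomposition attaining $\Omega(\hat\beta)$.
3. Unless $\hat\beta=0$, draw $C_3s$ chains independently, with probabilities proportional to $\|\hat b_\nu\|_{(1)}$. Add their sets $A_\nu\cup W_\nu$ to $S$.

The final set $\hat S$ has at most $m=2C_3s^3T$ elements. Let $\tilde\beta$ be the least squares fit on $\hat S$ from the unused observations. Let $\hat J$ consist of the indices whose $t$-statistics in that fit exceed $2(\log n)^{1/2}$ in absolute value. Put

$$\tau_j^2=\operatorname{var}\big(\xi_j\mid\xi_i:0<|i-j|\le m+s\big).$$

**Theorem 5.** *Assume* (C1), (C2) *and $n\ge CT(sL+s^3T)$.*

(i) $E\|\tilde\beta-\beta\|^2\le2^{1-T}\|\beta\|^2+C\sigma^2(sL+s^3T)/n$.

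(ii) *Let all quantities depend on $n\to\infty$, and suppose that*

$$\frac{\min_{j\in J}\beta_j^2\tau_j^2}{2^{-T}\|\beta\|^2+\sigma^2(sL+\log n)/n}\to\infty.$$

*Then $P(\hat J=J)\to1$. Least squares on $\hat J$, using the whole sample, thus equals the oracle estimator with probability tending to one.*

For $T=\lceil\log_2(2+n\|\beta\|^2/\sigma^2)\rceil$ the first term in (i) is negligible. The cut-off $k$ then enters the bound only through the minimax term $\sigma^2s\log k/n$.

## 4. Concluding remarks

A nonsingular totally positive covariance obeys a Markov-type inequality, and the exact length of the separator is set by the number of sign changes. For Gaussian regression this removes eigenvalue conditions from detection and consistent prediction, at no cost in the order of the worst-case sample size.

Theorem 5 is less complete than Theorems 1 and 4. Its risk bound has the minimax order only when $s^2T=O(\log k)$. Its signal condition is not claimed to be necessary, and $\tau_j$ can be very small for smooth curves. The list of chains is polynomial but large, and we have not studied the methods numerically. We also do not treat covariances that fail (C1), or an estimated Karhunen–Loève basis.

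## Appendix

We use three facts. The first two are classical [6,12].

(F1) *Fekete's criterion.* A matrix is STP if all its minors with consecutive rows and consecutive columns are positive.

(F2) Products of TP matrices are TP, and the product of an STP matrix with a nonsingular TP matrix is STP. For $0<\delta<1$ the matrix $K_\delta=(\delta^{(i-j)^2})$ is STP. A matrix satisfying (C1) is therefore the limit, as $\delta\to0$, of the positive definite STP matrices $K_\delta\Sigma K_\delta$.

(F3) Let $\epsilon_i=(-1)^{\#\{l\in S:\,l>i\}}$. Under (C1), the variables $\epsilon_iQ_S\xi_i$, $i\notin S$, also satisfy (C1). Indeed, the minor of the Schur complement with rows $D$ and columns $D'$ equals $\det\Sigma[(S,D),(S,D')]/\det\Sigma[S,S]$. Sorting the indices produces the sign $\prod_{i\in D}\epsilon_i\prod_{i\in D'}\epsilon_i$.

### A.1. Two lemmas on totally positive matrices

Consider an STP matrix

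$$N=\begin{pmatrix}U&M\\G&V\end{pmatrix},$$

where $M$ is $p\times q$ and $G$ is $w\times w$. No symmetry is assumed. Perform Gaussian elimination with the successive diagonal positions of $G$ as pivots. After $j$ steps the block $M$ has become

$$M_j=M-U_jG_j^{-1}V_j.$$

Here $U_j$ consists of the first $j$ columns of $U$, $V_j$ consists of the first $j$ rows of $V$, and $G_j$ is the leading $j\times j$ block of $G$.

We have $M_{j-1}-M_j=x_jy_j^\top$. The vector $x_j$ is the $j$th column of $U$ after $j-1$ steps, and $y_j^\top$ is the corresponding row of $V$ divided by the pivot. Both are nonzero, since their entries are ratios of minors up to sign.

For $u\in\mathbb R^p$ and $v\in\mathbb R^q$, put

$$c_j=u^\top M_jv,\qquad d_j=c_{j-1}-c_j=(u^\top x_j)(y_j^\top v).$$

The numbers $c_j$, $u^\top x_j$ and $y_j^\top v$ depend only on $u^\top U$, $u^\top Mv$, $G$ and $Vv$. We may multiply rows and columns of $N$ by nonzero constants and compensate in $u$ and $v$. This changes neither the $c_j$ nor the vanishing of $u^\top x_j$ and $y_j^\top v$.

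**Lemma 1.** *Let $Z,Z'\subset\{1,\dots,w\}$ be disjoint, with $|Z|=p-1$ and $|Z'|=q-1$. Suppose that $u^\top x_i=0$ for $i\in Z$ and $y_i^\top v=0$ for $i\in Z'$. Then $c_{j-1}c_j\le0$ for every $j\in\{1,\dots,w\}\setminus(Z\cup Z')$.*

**Proof.** We use induction on $w$. If $w=1$, then $j=p=q=1$. In that case $M_0>0$ and $M_1=-\det N/G<0$, as required. Let $w>1$.

*Step 1: we may assume $j>1$.* We use the cyclic symmetry of positive Grassmannians [14]. Call a subspace *positive*, for a given order of the coordinates, if all maximal minors of a basis matrix have the same strict sign after the signs of some coordinates are changed. This property is invariant under cyclic shifts of the order. Indeed, moving the first coordinate to the end multiplies all minors that contain it by one common sign.

An $a\times b$ matrix $B$ is STP up to signs of rows and columns if and only if its graph is positive, with the inputs listed in order and then the outputs in reverse order. To see this, take the basis matrix whose input block is the identity. Its maximal minor that omits the inputs $D'$ and uses the outputs $D$ equals $\prod_{i\in D'}(-1)^{b-i}\det B[D,D']$.

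Write the graph of $N$ as

$$f_1=Uz_1+Mz_2,\qquad f_2=Gz_1+Vz_2,$$

and let $R$ denote reversal of a vector. The graph is positive for the order $(z_1,z_2,Rf_2,Rf_1)$, and hence for $(z_2,Rf_2,Rf_1,z_1)$. So the matrix of the map $(z_2,Rf_2)\mapsto(Rz_1,f_1)$ is STP up to signs. Its transpose is

$$N^\dagger=\begin{pmatrix}-(RG^{-1}V)^\top&M_w^\top\\(RG^{-1}R)^\top&(UG^{-1}R)^\top\end{pmatrix}.$$

This has the form of $N$ with $p$ and $q$ exchanged. Let $\Gamma=G^{-1}$, and let $D$ be the last $i$ indices of $\{1,\dots,w\}$. The block inverse formula gives

$$(M_i^\dagger)^\top=M-U\big(\Gamma-\Gamma_{\cdot D}\Gamma_{DD}^{-1}\Gamma_{D\cdot}\big)V=M_{w-i}.$$

The hypotheses say that $u^\top(M_{i-1}-M_i)=0$ on $Z$ and $(M_{i-1}-M_i)v=0$ on $Z'$. The assertion for $(N,j)$ is thus equivalent to that for $(N^\dagger,w+1-j)$, with $u$ and $v$ exchanged. This replaces $j=1$ by $j=w$.

It remains to carry out the first elimination step and to represent the result by an STP matrix with $w-1$ pivots. We do this by differencing, as in Neville elimination.

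*Step 2: the case $1\notin Z'$.* Rescale the rows so that the first column of $N$ consists of ones. Let $\rho_1,\dots,\rho_{p+w}$ be the rows with that column removed, and put $\delta_a=\rho_{a+1}-\rho_a$. A minor with consecutive rows $\delta_a,\dots,\delta_{a'}$ equals the minor of $N$ with rows $a,\dots,a'+1$ and with the first column adjoined. By (F1), the matrix with rows $\delta_a$ is STP.

After the first elimination step the remaining rows are

$$\rho_a-\rho_{p+1}=\begin{cases}-(\delta_a+\dots+\delta_p),&a\le p,\\ \delta_{p+1}+\dots+\delta_{a-1},&a>p+1.\end{cases}$$

Triangular matrices of ones are TP, and so are their direct sums. By (F2), the eliminated matrix is therefore STP once its top $p$ rows are negated. If $1\notin Z$, the induction hypothesis applies to it.

If $1\in Z$, then $\sum_au_a=0$. Hence $\sum_au_a(\rho_a-\rho_{p+1})$ is a combination of $\delta_1,\dots,\delta_{p-1}$. Use these as the top rows, keep the lower rows, and let the coefficients of this combination be the new $u$. The resulting matrix is STP by (F2), and it reproduces $c_1,\dots,c_w$ and the remaining vanishing conditions. Both $p$ and $|Z|$ have decreased by one, so the induction hypothesis applies.

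*Step 3: the case $1\in Z'$.* Rescale the columns so that row $p+1$ consists of ones. Let $\gamma_1,\dots,\gamma_{w+q}$ be the columns with that row removed and the top $p$ entries negated. Put $\delta_b=\gamma_{b+1}-\gamma_b$.

Consider a minor with consecutive columns $\delta_b,\dots,\delta_{b'}$ that uses $a$ of the top rows. It equals the minor of $N$ with columns $b,\dots,b'+1$ and with row $p+1$ adjoined, because the expansion along that row and the negations each contribute $(-1)^a$. By (F1), the matrix with columns $\delta_b$ is STP.

After elimination and negation of the top rows, the remaining pivot columns are $\gamma_b-\gamma_1=\delta_1+\dots+\delta_{b-1}$, for $2\le b\le w$. Since $1\in Z'$, we have $\sum_bv_b=0$. Hence $\sum_bv_b(\gamma_{w+b}-\gamma_1)$ is a combination of $\delta_{w+1},\dots,\delta_{w+q-1}$. Use these as the last columns. The resulting matrix is STP by (F2), and it reproduces $-c_1,\dots,-c_w$ and the remaining vanishing conditions. Both $q$ and $|Z'|$ have decreased by one, and the induction is complete. □

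**Lemma 2.** *If $w\ge p+q-1$, then for all $u$ and $v$,*

$$-\sum_{i=1}^w(d_i)_-\le c_0\le\sum_{i=1}^w(d_i)_+,\tag{A.1}$$

*where $d_+=\max(d,0)$ and $d_-=\max(-d,0)$.*

**Proof.** The matrix $(x_1,\dots,x_w)$ is $U$ times an invertible matrix that depends only on $G$. The same holds for $(y_1,\dots,y_w)$ and $V^\top$. Small perturbations of $U$ and $V$ keep $N$ STP, and all terms in (A.1) are continuous. We may thus assume that any $p$ of the $x_i$, and any $q$ of the $y_i$, are linearly independent.

Put $\Phi(u,v)=\sum_i(d_i)_+-c_0$. For fixed $v$, this function is linear on each closed cone cut out by the hyperplanes $u^\top x_i=0$. These cones are pointed. Each is generated by rays on which $p-1$ of the numbers $u^\top x_i$ vanish. It therefore suffices to prove $\Phi\ge0$ when $u^\top x_i=0$ on a set $Z$ of size $p-1$.

Fix such a $u$. The terms with $i\in Z$ vanish for all $v$. Hence $\Phi(u,\cdot)$ is linear on each cone cut out by the hyperplanes $y_i^\top v=0$ with $i\notin Z$. There are $w-p+1\ge q$ such hyperplanes, so these cones are also pointed. We may therefore assume that $y_i^\top v=0$ on a set $Z'$ of size $q-1$ that is disjoint from $Z$.

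Let $j$ be the first index outside $Z\cup Z'$, which exists because $w>p+q-2$. Then $c_0=c_{j-1}$. If $c_0>0$, Lemma 1 gives $c_j\le0$, so that $d_j\ge c_0$. Thus $\Phi\ge0$ in all cases. Replacing $v$ by $-v$ gives the lower bound. □

### A.2. Proof of Theorem 1

(i) We may assume that $u,v\ne0$ and, by decreasing $p$ and $q$, that they have exactly $p-1$ and $q-1$ sign changes. Replace each run of constant sign in $u$ by the single variable $\sum|u_i|\xi_i$, summed over the run. Do the same for $v$, and keep the scores in $W$. The matrix of this transformation has nonzero, nonnegative rows with disjoint, ordered supports. It is TP and has full row rank, so the new variables satisfy (C1).

By (F2) and continuity, we may assume that their covariance matrix is STP. Let $N$ be its submatrix with the first $p+|W|$ rows and the last $|W|+q$ columns. Let $e_1,e_2,\dots$ be the Gram–Schmidt basis of the scores in $W$. Then

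$$c_0=\langle u,v\rangle,\qquad d_i=\langle u,e_i\rangle\langle v,e_i\rangle.$$

Lemma 2 gives $|c_0-\frac12\sum d_i|\le\frac12\sum|d_i|$. The Cauchy–Schwarz inequality now yields (2.2), and then (2.3).

With $a=\|P_Wu\|$ and $b=\|P_Wv\|$, inequality (2.2) implies

$$\begin{aligned}\|u+v\|^2-\|Q_Wu\|^2-\|Q_Wv\|^2&=a^2+b^2+2\langle u,v\rangle\\&\ge a^2+b^2-ab+\langle P_Wu,P_Wv\rangle\\&\ge\tfrac12\|P_W(u+v)\|^2.\end{aligned}$$

This is (2.4).

(ii) The last display shows that each of (2.2)–(2.4) implies $\|Q_Wu\|\le\|u+v\|$. It is enough to show that the ratio is unbounded.

After a positive rescaling of the variables, the squared exponential kernel becomes $e^{tt'}$. This is the Gram kernel of the vectors $\xi(t)=(t^i/\sqrt{i!})_{i\ge0}$ in $\ell_2$. Fix $t_1<\dots<t_{p+q}$, and let $b_1,\dots,b_{p+q}$ be the coefficients of the divided difference at these points. All of them are nonzero. Put

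$$u=\sum_{a\le p}b_a\xi(ht_a),\qquad v=\sum_{a>p}b_a\xi(ht_a).$$

The divided difference annihilates polynomials of degree at most $w=p+q-2$. Hence $\|u+v\|=O(h^{w+1})$ as $h\to0$.

Choose distinct $z_1,\dots,z_w\in(t_p,t_{p+1})$ such that

$$\theta=\sum_{a\le p}b_a\prod_{i\le w}(t_a-z_i)\ne0.$$

This is possible. Otherwise $\sum_{a\le p}b_at_a^i$ would vanish for all $i\le w$, which cannot happen since $w\ge p-1$.

Let $W$ correspond to the points $hz_i$. There is a vector $g\in\ell_2$, of bounded norm as $h\to0$, with $\langle g,\xi(t)\rangle=\prod_i(t-hz_i)$. It is orthogonal to every $\xi(hz_i)$, and $\langle g,u\rangle=\theta h^w$. Thus $\|Q_Wu\|\ge|\theta|h^w/\|g\|$, and the ratio tends to infinity. □

### A.3. Proof of Theorem 2

Put $c_j=\langle Q_{W_j}u,Q_{W_j}v\rangle$ and let $d_i$ be as above. For $j\ge2r$, partial out $W_{j-r}$. The signs in (F3) are constant on each side of that set, so the numbers of sign changes in $u$ and $v$ are unaffected.

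Apply (A.1), as in Section A.2, with the next $r$ scores as separator. Since $c_j=c_{j-r}-\sum_{j-r<i\le j}d_i$, we obtain $|c_j|\le\sum_{j-r<i\le j}|d_i|$. Therefore

$$\sum_{j\ge2r}|c_j|\le r\sum_{i>r}|d_i|\le\frac r2\big(\|Q_{W_r}u\|^2+\|Q_{W_r}v\|^2\big).$$

By (2.4), the right side is at most $r\|u+v\|^2/2$. □

### A.4. Proof of Theorem 3

Let $b\ne0$, and write $b|_D$ for its restriction to $D$. We construct a tree of chains, each carrying a nonempty set $J_\nu$ disjoint from $A_\nu$. At the root, $J_\nu$ is the support of $b$ and $A_\nu=\emptyset$.

The last term of $\nu$ is $(I,w)$, where $I$ is the smallest bisection interval containing $J_\nu$, and $w$ is the least power of two with $w\ge|J_\nu|$. If $I$ is a singleton, $\nu$ is a leaf. Otherwise its children carry the nonempty intersections of $J_\nu\setminus W_\nu$ with the two halves of $I$.

In the latter case both halves meet $J_\nu$, so each child carries a strictly smaller set. The sequences constructed are therefore chains, and there are at most $2s-1$ of them. Each index belongs to at most $L$ of the sets $J_\nu$, and $|W_\nu|\le2|J_\nu|$. Summing over the tree gives

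$$\sum\omega_\nu^2\le4sL.\tag{A.2}$$

Put $H_\nu=Q_{A_\nu}(b|_{J_\nu})$ and $h_\nu=P_\nu(b|_{J_\nu})$. With $\mu$ running over the children of $\nu$, we claim that

$$H_\nu=h_\nu+\sum_\mu H_\mu,\qquad\tfrac12\|h_\nu\|^2+\sum_\mu\|H_\mu\|^2\le\|H_\nu\|^2.\tag{A.3}$$

The identity holds because $b|_{J_\nu}-\sum_\mu b|_{J_\mu}$ is supported on $W_\nu$. With at most one child, the inequality follows from Pythagoras' theorem.

Suppose that there are two children, carrying $p$ and $q$ indices. The right half of $I$ has then not been exhausted, so $|W_\nu|=w$. The set $W_\nu\setminus J_\nu$ lies between the two children and has at least $p+q$ elements. Put $A'=A_\nu\cup(W_\nu\cap J_\nu)$. Applying (2.4) after partialling out $A'$, we get

$$\tfrac12\|(P_{A_\nu\cup W_\nu}-P_{A'})(b|_{J_\nu})\|^2+\sum_\mu\|H_\mu\|^2\le\|Q_{A'}(b|_{J_\nu})\|^2.$$

Adding $\|(P_{A'}-P_{A_\nu})(b|_{J_\nu})\|^2$ to both sides proves the claim.

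Summing (A.3) over the tree shows that

$$b=\sum h_\nu,\qquad\sum\|h_\nu\|^2\le2\|b\|^2,$$

and (A.3) also gives $\|H_\nu\|\le\|b\|$ for every $\nu$ in the tree. The first assertion follows from (A.2) and the Cauchy–Schwarz inequality. For (3.1), take $b=P_Sy$ and use $\|b\|^2=\sum\langle P_\nu y,h_\nu\rangle$. □

### A.5. Proof of Theorem 4

Say that an event holds *with high probability* if its complement has probability at most $2^{-L}/20$. Fewer than twenty such events are needed for either part. We use three standard Gaussian bounds.

First, $P(\chi_d>d^{1/2}+t)\le e^{-t^2/2}$. Since there are at most $16^L$ chains, any family of chi variables $\chi_\nu$ with at most $|W_\nu|$ degrees of freedom satisfies

$$\max_\nu\chi_\nu/\omega_\nu\le C,\tag{A.4}$$

both with high probability and in expectation.

Second, the singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, are within $d^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$ [2]. Since $n\ge CsL$, with high probability

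$$\|b\|/2\le\|b\|_n\le2\|b\|\tag{A.5}$$

for all $\nu$ and all $b$ supported on $A_\nu\cup W_\nu$. We include in this event the same bounds for $\beta$, $\varepsilon$ and $Y$.

Third, let $\mathbf G$ be a standard Gaussian matrix with $n$ rows, $g$ a standard Gaussian vector and $\mathcal K$ a bounded symmetric set. By [11], with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in\mathcal K}\big||\mathbf Gx|-n^{1/2}|x|\big|\le C\Big(E\sup_{x\in\mathcal K}g^\top x+t\sup_{x\in\mathcal K}|x|\Big),\tag{A.6}$$

where $|\cdot|$ is the Euclidean norm.

*The empirical decomposition.* Take the tree of Section A.4 for $b=\beta$. Let $b_\nu\in\mathbb R^k$ be the difference between the sample least squares coefficients of $\beta|_{J_\nu}$ on $A_\nu\cup W_\nu$ and on $A_\nu$. The identity in (A.3) uses only linearity and the fact that regression on a set reproduces vectors supported there. Hence $\beta=\sum b_\nu$ in $\mathbb R^k$.

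Write

$$\beta|_{J_\nu}=P_{A_\nu}(\beta|_{J_\nu})+h_\nu+g_\nu.$$

The variable $g_\nu$ is independent of the scores in $A_\nu\cup W_\nu$, and $\|g_\nu\|\le\|H_\nu\|\le\|\beta\|$. By (A.4) and (A.5),

$$\|b_\nu\|_n\le\|h_\nu\|_n+\|\hat P_\nu g_\nu\|_n\le2\|h_\nu\|+Cn^{-1/2}\omega_\nu\|\beta\|.$$

Using Theorem 3, (A.2) and $n\ge sL$, we obtain

$$\sum\omega_\nu\|b_\nu\|_n\le C(sL)^{1/2}\|\beta\|.\tag{A.7}$$

*Part (i).* If $\beta=0$, then (A.4) and (A.5) show that the test accepts, provided that $C_1$ is large enough.

Under the stated alternative, with high probability,

$$\langle Y,\beta\rangle_n\ge\|\beta\|^2/4-C\sigma\|\beta\|(L/n)^{1/2}\ge\|\beta\|^2/8.$$

Also $\langle Y,\beta\rangle_n=\sum\langle\hat P_\nu Y,b_\nu\rangle_n$. By (A.7), the left side of (3.2) is therefore at least $c\|\beta\|(sL)^{-1/2}$. The right side is at most $2C_1n^{-1/2}(\sigma+\|\beta\|)$. The test rejects when the constant in the theorem is large enough.

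*Part (ii).* Condition on a first half-sample for which (A.5) and (A.7) hold. Then $\Omega(\beta)\le C(sL)^{1/2}\|\beta\|$.

The set $\mathcal K=\Sigma^{1/2}\{b:\Omega(b)\le1\}$ lies in the convex hull of balls of radii $2/\omega_\nu$ in subspaces of dimensions $|W_\nu|$. Its radius is at most $2L^{-1/2}$. By (A.4), $\sup_{x\in\mathcal K}g^\top x\le C$ in expectation and with high probability.

Apply (A.6) with $t=CL^{1/2}$. For the noise term, condition on the errors in the second half. With high probability, for all $b$,

$$\|b\|\le\|b\|_{(2)}+Cn^{-1/2}\Omega(b),\qquad|\langle\varepsilon,b\rangle_{(2)}|\le C\sigma n^{-1/2}\Omega(b)\le\frac\lambda4\,\Omega(b).$$

The last step uses $\|Y\|_{(2)}\ge\sigma/2$ and the choice of $C_2$.

Comparing the criterion (3.3) at $\hat\beta$ and at $\beta$ gives

$$\|\hat\beta-\beta\|_{(2)}^2+\frac\lambda2\,\Omega(\hat\beta)\le\frac{3\lambda}2\,\Omega(\beta).$$

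It follows that

$$\Omega(\hat\beta)\le3\,\Omega(\beta)\le C(sL)^{1/2}\|\beta\|,\tag{A.8}$$

and that $\|\hat\beta-\beta\|^2\le3\lambda\Omega(\beta)+C\,\Omega(\beta)^2/n$. Since $\lambda\le Cn^{-1/2}(\sigma+\|\beta\|)$ and $sL\le n$, part (ii) follows. □

### A.6. Proof of Theorem 5

(i) Let $S_t$ be the set after round $t$, and put $r_t=\|Q_{S_t}\beta\|$. Condition on the earlier rounds. By normality, step 1 produces independent Gaussian observations with predictors $Q_{S_{t-1}}\xi_j$, signal norm $r_{t-1}$ and noise variance $\sigma^2$. Their number is at least $n_t/2\ge CsL$.

The procedure (3.3) is equivariant under sign changes of the predictors. By (F3), Theorem 4 therefore applies. With probability at least $31/32$, the squared error of $\hat\beta$ in the residual model is at most

$$Cr_{t-1}(\sigma+r_{t-1})(sL/n_t)^{1/2}\le r_{t-1}^2/16+C\sigma^2sL/n_t.$$

On the same event, (A.8) and $\omega_\nu^2\ge L$ give $a:=\sum\|\hat b_\nu\|_{(1)}\le Cs^{1/2}r_{t-1}$.

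We now use Maurey's sampling argument [13]. For a chain drawn in step 3, the vector $a\hat b_\nu/\|\hat b_\nu\|_{(1)}$ has mean $\hat\beta$. By (A.5), its norm in the residual model is at most $2a$. The average of the draws thus has mean squared distance at most $4a^2/(C_3s)$ from $\hat\beta$. This is at most $r_{t-1}^2/16$ if $C_3$ is large enough.

That average is supported on $S_t$. Moreover, $r_t\le r_{t-1}$ on every event. Hence

$$Er_t^2\le\tfrac12Er_{t-1}^2+C\sigma^2sL/n_t.$$

Since $n_t\ge cn/(T-t+1)^2$, iteration gives

$$Er_T^2\le2^{-T}\|\beta\|^2+C\sigma^2sL/n.\tag{A.9}$$

Let $d=|\hat S|\le m\le n/8$, and let $n'\ge n/2$ be the number of unused observations. Given $\hat S$, the risk of Gaussian least squares is

$$r_T^2+(\sigma^2+r_T^2)\,\frac d{n'-d-1}.$$

Together with (A.9), this proves (i).

(ii) Let $j\notin D$ and $|D|\le m+s$. Suppose that some $i'\notin D$ lies strictly between $j$ and an index $i\in D$. Apply (2.5) to singletons, after partialling out $D\setminus\{i\}$. It shows that replacing $i$ by $i'$ does not increase $\|Q_D\xi_j\|$. Repeated replacements move $D$ to within distance $m+s$ of $j$. Thus $\|Q_D\xi_j\|\ge\tau_j$.

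If $j\in J\setminus\hat S$, take $D=(\hat S\cup J)\setminus\{j\}$ to get $r_T^2\ge\beta_j^2\tau_j^2$. By (A.9) and Markov's inequality, $P(J\subset\hat S)\to1$.

On this event the final regression is correctly specified. With probability tending to one, all its coefficient errors, standardized with the true $\sigma$, are at most $(3\log n)^{1/2}$ in absolute value. With probability tending to one, each $\xi_j$, $j\in J$, also has residual sum of squares at least $n\tau_j^2/8$ on the other selected scores. The ratio of the variance estimator to $\sigma^2$ tends to one in probability.

Since $\min_{j\in J}n\beta_j^2\tau_j^2/(\sigma^2\log n)\to\infty$, the threshold $2(\log n)^{1/2}$ retains exactly $J$ with probability tending to one. □
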